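# Minimax Learning of Distributionally Robust Average-Reward Markov Games under Uniform and Equilibrium Bias Spans

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many generative-model samples are needed to learn a stationary $\varepsilon$-Nash equilibrium of a general-sum average-reward Markov game with total-variation ambiguity of radius at most $\sigma$. The best previous bound is $\widetilde O(SA_\times d_{\max}(H+\sigma H^2)/\varepsilon^2)$. Here $S$ and $A_\times$ count states and joint actions, $d_{\max}\le S$ is the largest successor support, and $H$ is a known bound on the optimal-response bias span against all stationary opponents. We strengthen this result in two ways. First, we remove the factor $d_{\max}$ and the need to know $H$, using balanced sampling and an arbitrary discounted Nash oracle. The resulting rate is the single-agent minimax rate for $A_\times$ actions. Second, we attain the previous rate assuming only that one equilibrium has bias span at most $H$. We then prove that the two improvements cannot be combined. Under the weaker assumption, every learner, including adaptive ones, needs $\widetilde\Omega(SA_\times d_{\max}(H+\sigma H^2)/\varepsilon^2)$ samples. For dense transitions, the minimax complexity is therefore linear in $S$ under a uniform span bound and quadratic in $S$ under an equilibrium span bound.

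## 1 Introduction

Agents that interact indefinitely are naturally judged by their long-run reward rates. When their policies are trained in a simulator, each agent must also allow for errors in the simulated dynamics. Distributionally robust Markov games model this by letting every player evaluate a profile under its own worst-case transition kernel (Kardeş et al., 2011; Shi et al., 2024; Roch & Wang, 2026). The statistical task is to find an approximate equilibrium from samples of the nominal kernel.

For one agent with $A$ actions and robust bias span at most $H$, the minimax sample complexity under total-variation (TV) ambiguity is $\widetilde\Theta(SA\Lambda)$ (Yang et al., 2026), where

$$\Lambda:=\frac{H+\sigma H^2}{\varepsilon^2}.$$

For games, Anonymous (2026) introduced the uniform optimal-response span $H_{\rm R}$, a supremum over all stationary opponents. Their Theorem 5.1 shows that, given $H\ge H_{\rm R}$, every discounted equilibrium of the empirical game is accurate after $\widetilde O(SA_\times d_{\max}\Lambda)$ samples. They show that $d_{\max}$ is necessary for a guarantee covering all empirical equilibria. They leave open whether a different learner can avoid it in general-sum games. Their analysis also needs the span bound against opponents who are far from equilibrium play. We ask: *which of these two costs, the support factor and the uniform span, belongs to the learning problem itself?*

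We show that a learner can avoid either cost, but not both. To state this, we use the *equilibrium span* $H_{\rm E}\le 2H_{\rm R}$, the smallest bias span of a single equilibrium. The table omits logarithmic factors.

| Assumption | Previous upper bound | Our upper bound | Lower bound for all learners |
|---|---|---|---|
| $H_{\rm R}\le H$ | $SA_\times d_{\max}\Lambda$, with $H$ known | $SA_\times\Lambda$ | $SA_\times\Lambda$ (Anonymous, 2026) |
| $H_{\rm E}\le H$ | none | $SA_\times d_{\max}\Lambda$ | $SA_\times d_{\max}\Lambda$ (this paper) |

**A Nash-gap certificate from calibrated models.** A model need not be close to the nominal kernel to certify an equilibrium. It only has to predict the probabilities of the level sets of its own value functions (Theorem 3.3). Both upper bounds rest on this deterministic fact.

**Learning under the equilibrium span.** The rate of Anonymous (2026) is attainable with $H_{\rm E}$ in place of $H_{\rm R}$, without knowledge of the span (Theorem 4.1). This covers games with $H_{\rm R}=\infty$.

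**State-linear learning under the uniform span.** With $\widetilde O(SA_\times\Lambda)$ balanced samples and any discounted Nash oracle, a learner that does not know $H_{\rm R}$ finds an $\varepsilon$-equilibrium and certifies its accuracy (Theorem 5.2). The result allows general-sum rewards, simultaneous moves and player-specific radii. It uses a relative-error variant of the sample-reuse hierarchy of Gribelyuk et al. (2026), which we analyze from first principles.

**A support lower bound for every learner.** Under $H_{\rm E}\le H$, the factor $d_{\max}$ is necessary for every adaptive learner, jointly with the dependence on $S,A_\times,H,\sigma$ and $\varepsilon$ (Theorem 6.1).

## 2 Problem Formulation and Preliminaries

**Games and ambiguity.** We use the model of Anonymous (2026). There are $n$ players, a state space $\mathcal S$ of size $S$, and action sets of sizes $A_1,\dots,A_n$, with $A_\times=\prod_iA_i$. A *row* is a state–joint-action pair $x=(s,\boldsymbol a)$, and there are $M=SA_\times$ rows. The rewards $r_i(x)\in[0,1]$ and radii $\sigma_{i,x}\le\sigma\le1/2$ are known. The nominal kernel $P^0$ is unknown, and $d_{\max}=\max_x|\operatorname{supp}P^0_x|$. A kernel $q$ is *admissible* for player $i$ if $\mathrm{TV}(q_x,P_x^0)\le\sigma_{i,x}$ for every $x$. Its rows range over the full simplex $\Delta(\mathcal S)$.

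**The equilibrium objective.** For a stationary product profile $\pi$, let $\underline g_i^\pi(s)$ be the infimum, over admissible stationary kernels, of player $i$'s long-run average reward from $s$. For stationary opponents $\theta$, let $\rho_i^\star(\theta,s)=\sup_\mu\underline g_i^{(\mu,\theta)}(s)$, where $\mu$ ranges over stationary responses. A profile is an *$\varepsilon$-equilibrium* if

$$\mathrm{Gap}_{\rm av}(\pi):=\max_{i,s}\big[\rho_i^\star(\pi_{-i},s)-\underline g_i^\pi(s)\big]\le\varepsilon .$$

The gap never exceeds one.

**Bellman operators.** Put $\phi_{i,x}(p,v)=\min\{q^\top v:q\in\Delta(\mathcal S),\ \mathrm{TV}(q,p)\le\sigma_{i,x}\}$. For a center $P$ and $\gamma\in(0,1]$, define

$$(T^{\pi,P}_{i,\gamma}v)(s)=\sum_{\boldsymbol a}\pi(\boldsymbol a\mid s)\big[r_i(s,\boldsymbol a)+\gamma\,\phi_{i,(s,\boldsymbol a)}(P_{s,\boldsymbol a},v)\big],\qquad T^{\star,\theta,P}_{i,\gamma}v=\max_\mu T^{(\mu,\theta),P}_{i,\gamma}v .$$

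We omit $\gamma$ when it equals one. For $\gamma<1$ these operators are monotone contractions. Their fixed points $V^{\pi,P}_{i,\gamma}$ and $V^{\star,\theta,P}_{i,\gamma}$ are the robust discounted values, with entries in $[0,(1-\gamma)^{-1}]$ (Iyengar, 2005).

**The uniform span.** Write $\mathrm{sp}(v)=\max v-\min v$. With $\inf\varnothing=\infty$, set

$$H_i(\theta)=\inf\big\{\max\{1,\mathrm{sp}(h)\}:\rho\mathbf 1+h=T_i^{\star,\theta,P^0}h\text{ for some }\rho\big\},\qquad H_{\rm R}=\max_i\sup_\theta H_i(\theta).$$

**Sampling and oracles.** A query to row $x$ returns an independent draw from $P^0_x$. A *balanced* learner takes $N$ draws from each row. An *adaptive* learner chooses each query after seeing the earlier answers.

A *discounted Nash oracle with tolerance $\zeta$* receives $(P,\gamma)$ and returns a stationary profile $\pi$ with $\|V^{\star,\pi_{-i},P}_{i,\gamma}-V^{\pi,P}_{i,\gamma}\|_\infty\le\zeta$ for all $i$. Exact oracles, with $\zeta=0$, exist (Kardeş et al., 2011; Anonymous, 2026, Theorem D.3). The oracle may be any measurable rule. It may randomize, remember earlier calls, and even know $P^0$. It sees the samples only through its inputs.

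## 3 Equilibrium Span and Calibrated Models

We first define the weaker span parameter. We then identify the accuracy that a model needs in order to certify an equilibrium.

**Definition 3.1 (Equilibrium span).** *A Bellman equilibrium of a center $P$ is a stationary profile $\pi$ together with pairs $(\rho_i,h_i)$ such that*

$$\rho_i\mathbf 1+h_i=T_i^{\pi,P}h_i=T_i^{\star,\pi_{-i},P}h_i\qquad\text{for every }i.$$

*Its span is $\max\{1,\max_i\mathrm{sp}(h_i)\}$. Let $H_{\rm E}(P)$ be the infimum of these spans, and let $H_{\rm E}=H_{\rm E}(P^0)$.*

**Interpretation of $H_{\rm E}$.** The existence proof of Anonymous (2026, Theorem D.4) produces a Bellman equilibrium with biases in $[0,2H_{\rm R}]^{\mathcal S}$. Hence $H_{\rm E}\le2H_{\rm R}$. There is no reverse inequality: their Example C.11 has $H_{\rm E}=1$ and arbitrarily large $H_{\rm R}$. A bound on $H_{\rm E}$ concerns one equilibrium and places no condition on the others.

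**Definition 3.2 (Calibration).** *The level sets of $v\in\mathbb R^{\mathcal S}$ are the sets $\{v>t\}$ and $\{v\le t\}$. A kernel $P$ is $\alpha$-calibrated for $v$ if $|\sqrt{P_x(E)}-\sqrt{P_x^0(E)}|\le\alpha$ for every row $x$ and every level set $E$ of $v$.*

Given $0<\alpha\le1$, fix any $\beta\ge3\alpha\sqrt{\log(e/\alpha)}$ and put

$$\omega=\beta\sqrt\sigma+\beta^2,\qquad\mathcal E(B)=4(\beta\sqrt B+\omega B).\tag{1}$$

Considering the cases $\beta\sqrt H\ge1$ and $\beta\sqrt H<1$ gives

$$\min\{1,\beta\sqrt H+\omega H\}\le3\beta\sqrt{H+\sigma H^2}.\tag{2}$$

**Theorem 3.3 (Certificate).** *If $P$ is $\alpha$-calibrated for $v$, then for every player $i$, stationary profile $\pi$ and state $s$,*

$$\rho_i^\star(\pi_{-i},s)\le\max\big(T_i^{\star,\pi_{-i},P}v-v\big)+\mathcal E(\mathrm{sp}(v)),\qquad \underline g_i^\pi(s)\ge\min\big(T_i^{\pi,P}v-v\big)-\mathcal E(\mathrm{sp}(v)).$$

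The theorem makes no assumption on the game. The uniform span is needed only for the next statement.

**Proposition 3.4 (Span transfer).** *If $\gamma<1$ and $P$ is $\alpha$-calibrated for $v=V_{i,\gamma}^{\star,\theta,P}$, then*

$$\mathrm{sp}(v)\le2H_i(\theta)+\frac{2\,\mathcal E(\mathrm{sp}(v))}{1-\gamma}.$$

*Proof sketch.* A TV backup is an integral of tail probabilities of $v$. Calibration therefore bounds its error in terms of the standard deviation of $v$ under any admissible row. A one-sided Bellman inequality for $v$ makes the average variance along the chain of order $\mathrm{sp}(v)$. Because one side suffices, the argument applies to every deviation, and the true best-response value never has to be estimated. Appendix B gives the proofs. □

## 4 Learning under the Equilibrium Span

When $H_{\rm R}=\infty$, the empirical game may have no stationary average-reward equilibrium. We therefore search over a confidence set of models.

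Given $d\ge d_{\max}$, for example $d=S$, put $\alpha_0=\sqrt{(d+\log(2M/\delta))/N}$. Let $\widehat P$ be the empirical kernel, and define

$$\mathcal C=\Big\{P:\ \big|\sqrt{P_x(E)}-\sqrt{\widehat P_x(E)}\big|\le\alpha_0\text{ for all }x\text{ and all }E\subseteq\mathcal S\Big\}.$$

The learner selects $P\in\mathcal C$ and a Bellman equilibrium of $P$ whose span is at most $2\inf_{P'\in\mathcal C}H_{\rm E}(P')$. It returns that profile $\widehat\pi$. If the infimum is infinite, it returns any profile.

**Theorem 4.1.** *There is a universal constant $C$ such that, for $0<\delta<1$ and $H_{\rm E}<\infty$, with probability at least $1-\delta$,*

$$\mathrm{Gap}_{\rm av}(\widehat\pi)\le C\sqrt{\frac{(H_{\rm E}+\sigma H_{\rm E}^2)\,(d+\log(2M/\delta))\log(eN)}{N}}.$$

*In particular, $\widetilde O(SA_\times d\Lambda)$ samples suffice whenever $H_{\rm E}\le H$.*

*Proof.* The relative entropy between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. By Chernoff's bound, $P^0$ violates a given constraint of $\mathcal C$ with probability at most $2e^{-N\alpha_0^2}$. Only the at most $2^d$ subsets of each row's support matter. Thus $P^0\in\mathcal C$ with probability at least $1-\delta$.

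On this event the selected span is at most $2H_{\rm E}$, and $P$ is $2\alpha_0$-calibrated for every vector. If $2\alpha_0>1$, the claim is trivial. Otherwise apply Theorem 3.3 to each $h_i$ with $\beta=6\alpha_0\sqrt{\log(eN)}$. Both residuals equal $\rho_i\mathbf 1$, so the gap is at most $\min\{1,2\mathcal E(2H_{\rm E})\}$. Inequality (2) finishes the proof. □

This is a statistical guarantee. We do not claim that the search over $\mathcal C$ is efficient.

## 5 Learning with a Discounted Nash Oracle: Removing the Support Factor

The factor $d$ in Theorem 4.1 pays for accuracy on all subsets of a row's support. Theorem 3.3 uses only $O(S)$ subsets per value vector. These subsets depend on the model, so we find them iteratively. We solve the current model, test the level sets of its values, and repair the model when a test fails. Every test must reuse the same samples.

**Algorithm 1: calibrator for one row $p$.** Fix integers $m\ge1$ and $J\ge2$ with $mS\le2^J$. Let $\widehat p_1,\dots,\widehat p_{J-1}$ be empirical distributions of independent blocks of $m$ samples. Initialize $w_0$ to the uniform distribution, and set $w_i=\widehat p_i+\mathbf 1/(mS)$ for $1\le i<J$. Only $w_0$ and the test outcomes are public. To test a set $E\subseteq\mathcal S$:

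1. Compute the readings $z_i=\min\{1,(\lfloor m\,w_i(E)\rfloor+1)/m\}$ for $0\le i<J$.
2. Call link $j\in\{0,\dots,J-2\}$ *broken* if $|\sqrt{z_j}-\sqrt{z_{j+1}}|>\tau:=12J^2/\sqrt m$. If no link is broken, the test *passes* and nothing changes.
3. Otherwise the test *fails*. Let $j$ be the lowest broken link. Draw $G$ with $\mathbb P(G=g)=2^{-g-1}$ for $g\ge0$, and put $i=j+G$. If $i\le J-2$, multiply $w_i$ on $E$ by $z_{i+1}/z_i$. If $i=0$, then renormalize $w_0$ to total mass one.

**Theorem 5.1 (Calibration with reused samples).** *Suppose an analyst submits at most $2^J$ sets, each chosen from the public history and independent randomness. The expected number of failed tests is at most $m$. With probability at least $1-m2^{-J}$, every passed test satisfies*

$$\big|\sqrt{w_0(E)}-\sqrt{p(E)}\big|\le13J^3/\sqrt m .$$

**Algorithm 2: calibrated discounted reduction.** Given $N$ and $\delta$, set

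$$J=\lceil\log_2(32nSMN/\delta)\rceil,\quad m=\lfloor N/J\rfloor,\quad\alpha=\frac{20J^{7/2}}{\sqrt N},\quad\beta=\frac{60J^4}{\sqrt N}.$$

If $\beta\ge1$, return any profile with certificate $\widehat U=1$. Otherwise start one independent calibrator per row. For each $\lambda\in\{2^{-1},\dots,2^{-\lceil\log_2N\rceil}\}$, put $\gamma=1-\lambda$ and repeat the following round until a candidate is recorded.

1. Let $P$ consist of the current public distributions. Call the oracle on $(P,\gamma)$ to obtain $\pi$. Compute $u_i=V^{\star,\pi_{-i},P}_{i,\gamma}$ and $v_i=V^{\pi,P}_{i,\gamma}$ for all $i$.
2. In every row, test the level sets of these $2n$ vectors. End the round at the first failure.
3. If all tests pass, record $\pi$ with certificate $U=\min\{1,\lambda B+2\mathcal E(B)\}$, where $B=\max_i(\max u_i-\min v_i)$.

Return the recorded pair $(\widehat\pi,\widehat U)$ with the smallest certificate. If the procedure is unfinished after $\lfloor2^J/(4nS)\rfloor$ rounds in total, abort and return any profile with $\widehat U=1$.

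**Theorem 5.2 (State-linear learning).** *Let $0<\delta<1$, let the oracle have tolerance $\zeta$, and put $H=\max\{H_{\rm R},\zeta\}$. Algorithm 2 uses at most $N$ samples per row and at most $2MN$ oracle calls in expectation. With probability at least $1-\delta$,*

$$\mathrm{Gap}_{\rm av}(\widehat\pi)\le\widehat U\le CJ^4\sqrt{\frac{H+\sigma H^2}{N}},$$

*where $C$ is universal. The first inequality holds even when $H_{\rm R}=\infty$.*

**Corollary 5.3.** *Given $0<\varepsilon\le1$, run Algorithm 2 with $N=2^t$ and confidence parameter $\delta/(2t^2)$ for $t=1,2,\dots$, stopping when $\widehat U\le\varepsilon$. If $H<\infty$, then with probability at least $1-\delta$ this returns an $\varepsilon$-equilibrium after*

$$O\big(SA_\times\Lambda\log^8(2nSA_\times\Lambda/\delta)\big)$$

*samples. Neither $H$ nor $d_{\max}$ is an input.*

*Proof architecture.* A repair replaces the error of one level by the error of the next level, measured in relative entropy. The geometric choice of level makes these changes telescope in a weighted potential. A sample block can be improved only in proportion to the number of tests it has influenced, and this bounds the potential from below. As a result, the top block is very unlikely to be overfitted, and agreement along all links implies accuracy. Theorem 3.3 then validates each certificate. Proposition 3.4 shows that one discount in the grid gives a small certificate. Appendix C contains the proofs. □

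**Why the every-oracle lower bound does not apply.** Anonymous (2026, Theorem 6.2) constructs an oracle that aligns its equilibrium with the noise in the empirical kernel. Algorithm 2 allows such behavior. If the oracle exploits an inaccurate level set, a test fails and that equilibrium is discarded.

## 6 Lower Bounds and Tightness

Theorem 5.2 matches a known lower bound. For $S\ge4$, $H\ge4$, $\max_iA_i\ge2$ and $\varepsilon$ below a universal constant, every adaptive learner with success probability $3/4$ needs

$$\Omega\big(S\max_iA_i\cdot\Lambda\big)\tag{3}$$

expected samples on some game with $H_{\rm R}\le H$ and $d_{\max}\le2$ (Anonymous, 2026, Theorem H.2). The next result matches Theorem 4.1.

**Theorem 6.1 (Support lower bound for all learners).** *There are universal constants $c,C>0$ with the following property. Let $A\ge2$, $L=\log(SA)$, $CL^5\le d\le S$, $H\ge4$, $0\le\sigma\le1/2$ and $0<\varepsilon\le c/L^3$. Consider $S$-state, three-player games with action sizes $(A,2,2)$, radii at most $\sigma$, $d_{\max}\le d$ and $H_{\rm E}\le H$. Suppose an adaptive learner returns a stationary $\varepsilon$-equilibrium with probability at least $3/4$ on each such game. Then its worst-case expected number of samples is at least*

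$$\frac{c}{L^6}\,SA_\times d\,\frac{H+\sigma H^2}{\varepsilon^2}.$$

The construction has $\Theta(SA_\times)$ unknown rows. One of them is slightly farther from a reference distribution, in $\ell_1$ distance, than the others. Copies of the Big Match rule out every stationary profile that does not single out this row. Moment matching makes the row hard to recognize. Appendix D gives the proof.

**Corollary 6.2 (Two minimax rates).** *Let $S\ge4$, $2\le d\le S$, $H\ge8$ and $\varepsilon\le c/L^3$. For games with action sizes $(A,2,2)$, radii at most $\sigma$ and $d_{\max}\le d$, the minimax sample complexity at success probability $3/4$ is*

$$\widetilde\Theta(SA_\times\Lambda)\ \text{ under }H_{\rm R}\le H,\qquad\widetilde\Theta(SA_\times d\Lambda)\ \text{ under }H_{\rm E}\le H.$$

*Proof.* Combine Theorems 4.1, 5.2 and 6.1 with (3). When $d<CL^5$, the factor $d$ is polylogarithmic. In that range, apply (3) with $H/2$ and use $H_{\rm E}\le2H_{\rm R}$. □

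**What the uniform span provides.** Every model has a discounted equilibrium, so Algorithm 2 always has a candidate to test. A bound on $H_{\rm R}$ ensures that any calibrated candidate at a suitable discount has small span. A bound on $H_{\rm E}$ promises one good equilibrium, which the learner must locate.

## 7 Conclusion

The learning guarantee for robust average-reward Markov games can be freed of the support factor, or of the uniform span assumption, but not of both. Our bounds are tight up to logarithmic factors for a given joint-action budget. We have not optimized the logarithms, so Theorem 5.2 improves the earlier sample count once $d_{\max}$ exceeds a polylogarithmic threshold. We do not address lower bounds in $A_\times$ when several players have many actions, or whether Theorem 6.1 holds with two players.

## Appendix Organization

| Appendix | Purpose | Main-paper section |
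|---|---|---|
| A | Related work | 1 |
| B | Deterministic certificates | 3 |
| C | State-linear upper bound | 5 |
| D | Lower bound under the equilibrium span | 6 |

## A Related Work

### A.1 Average-reward control

Zurek & Chen (2024; 2026) obtain the optimal span dependence for nominal MDPs, and Yang et al. (2026) do so for TV-robust MDPs. Our selection of a discount by comparing certificates is the horizon-calibration idea of Zurek & Chen (2025), which Yang et al. (2026) also use. Preferring a small span within a confidence set, as in Section 4, goes back to Bartlett & Tewari (2009). Lemma B.2 is a one-sided form of the Bellman variance argument (Azar et al., 2013; Anonymous, 2026, Lemma G.8).

### A.2 Robust Markov games

For finite horizons, Shi et al. (2024) obtain bounds linear in $S$. Wang (2026) removes the joint-action dependence for coarse correlated equilibria and uses the tail-integral form of the TV backup that appears in Lemma B.1. In those settings, each stage's samples are independent of its continuation values. Stationary equilibria lack this independence. Roch & Wang (2026) study their existence under average reward.

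The closest work is Anonymous (2026), from which we take the model and $H_{\rm R}$. That paper gives state-linear learners for its own hard family and for unichain teams with shared rewards and ambiguity sets. Its support lower bound concerns balanced plug-in learning with an adverse oracle. Theorem 6.1 concerns all learners, on a larger class of games.

### A.3 Adaptive data analysis

Gribelyuk et al. (2026) answer adaptive statistical queries on a finite domain to additive error $\alpha$ with $\widetilde O(\alpha^{-2})$ samples. The architecture of Algorithm 1 is theirs: a hierarchy of reweighted sample blocks, with comparisons between neighbors and corrections that become rarer toward the top. Their analysis uses differential privacy.

An additive guarantee gives backup errors proportional to the span, which would lead to $H^2$ in place of $H+\sigma H^2$. We need accuracy for square roots of probabilities. We obtain it from multiplicative repairs at a random level and a description-length argument, a technique of Dwork et al. (2015). The public hypothesis follows Hardt & Rothblum (2010). Testing a model on sets defined by its own predictions resembles multicalibration (Hébert-Johnson et al., 2018). Other variance-sensitive mechanisms include Feldman & Steinke (2018) and Benstaali et al. (2026).

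### A.4 Lower-bound techniques

The paired branches, the holding state and the branch mass $1/H+\sigma/4$ in Appendix D come from Anonymous (2026, Theorem H.12). The gates are variants of the Big Match (Blackwell & Ferguson, 1968). Enforcing a payoff constraint through a subgame without stationary equilibria is a device from computational hardness proofs, such as Hansen & Sølvsten (2020). Moment matching for $\ell_1$ functionals is due to Lepski et al. (1999). It underlies lower bounds for tolerant testing (Valiant & Valiant, 2011; Canonne et al., 2022).

## B Deterministic Certificates

Fix a player and suppress its index. Throughout this appendix, $P$ is $\alpha$-calibrated for $v$, and $B=\mathrm{sp}(v)$. For a stochastic matrix $Q$, let $\mathrm{Var}_Q(v)=Qv^2-(Qv)^2$ and

$$\mathbf e=\beta\sqrt{\mathrm{Var}_Q(v)}+\omega B\mathbf 1 .$$

Products, roots and inequalities of vectors are coordinatewise. Distributions are row vectors.

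### B.1 Backup error and average variance

**Lemma B.1.** *For every row $x$ and every $q$ with $\mathrm{TV}(q,P_x^0)\le\sigma$,*

$$|\phi_x(P_x,v)-\phi_x(P_x^0,v)|\le\beta\sqrt{\mathrm{Var}_q(v)}+\omega B .$$

*Proof.* We may assume $\min v=0$ and $B>0$. For any center $p$,

$$\phi_x(p,v)=\int_0^B\big(p(v>t)-\sigma_x\big)_+\,dt .$$

Indeed, every distribution in the ball has tail probability at least the integrand. Moving the top $\sigma_x$ of the mass to a minimizer of $v$ gives equality for all $t$.

Let $c=qv$. Put $E_t=\{v>t\}$ for $t\ge c$, and $E_t=\{v\le t\}$ for $t<c$. The backup error is at most $\int_0^B|P_x(E_t)-P^0_x(E_t)|\,dt$. Calibration and $P_x^0(E_t)\le q(E_t)+\sigma$ bound the integrand by

$$2\alpha\sqrt{P_x^0(E_t)}+\alpha^2\le2\alpha\sqrt{q(E_t)}+2\alpha\sqrt\sigma+\alpha^2 .$$

Also $\int_0^B2|t-c|\,q(E_t)\,dt=\mathrm{Var}_q(v)$. Separate the range $|t-c|\le\alpha B$ and apply Cauchy–Schwarz to the rest:

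$$\int_0^B\sqrt{q(E_t)}\,dt\le2\alpha B+\sqrt{\mathrm{Var}_q(v)\log(1/\alpha)} .$$

The error is thus at most $2\alpha\sqrt{\log(1/\alpha)\mathrm{Var}_q(v)}+(2\alpha\sqrt\sigma+5\alpha^2)B$. The choice of $\beta$ gives the claim. □

Let a profile $\pi$ and an admissible kernel $q$ induce the reward vector $r$ and the transition matrix $Q$. Average Lemma B.1 over joint actions. By Jensen's inequality and the law of total variance, $|T^{\pi,P}_\gamma v-T_\gamma^{\pi,P^0}v|\le\mathbf e$. Say that $q$ *minimizes* $v$ if $q_xv=\phi_x(P_x^0,v)$ for all $x$. For $\gamma\in(0,1]$ we obtain

$$T^{\pi,P}_\gamma v\le r+\gamma Qv+\mathbf e\quad\text{for every admissible }q,\tag{4}$$

$$T^{\pi,P}_\gamma v\ge r+\gamma Qv-\mathbf e\quad\text{if }q\text{ minimizes }v.\tag{5}$$

**Lemma B.2.** *Let $\nu$ be a distribution with $B\cdot\mathrm{TV}(\nu Q,\nu)\le1$. If either $Qv-v\le\mathbf 1+\mathbf e$ or $v-Qv\le\mathbf 1+\mathbf e$, then $\nu\mathbf e\le\mathcal E(B)$.*

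*Proof.* Negating or shifting $v$ leaves $\mathbf e$ unchanged. So assume the first inequality, with $-B\le v\le0$. Then

$$\nu\mathrm{Var}_Q(v)=(\nu Q-\nu)v^2+\nu\big[(Qv-v)(-v-Qv)\big]\le B+2B(1+\nu\mathbf e).$$

By Jensen's inequality,

$$\nu\mathbf e\le\beta\sqrt{3B}+\beta\sqrt{2B\,\nu\mathbf e}+\omega B\le\beta\sqrt{3B}+\tfrac12\nu\mathbf e+\beta^2B+\omega B .$$

Rearrange and use $\beta^2\le\omega$. □

### B.2 Proof of Theorem 3.3

In both parts, $\nu$ is the Cesàro limit of the state distribution of $Q$ started at $s$. Thus $\nu Q=\nu$, and the average reward from $s$ is $\nu r$.

Let $\overline\rho=\max(T^{\star,\pi_{-i},P}v-v)$. The upper bound is trivial if $\overline\rho\ge1$. Otherwise take any response $\mu$ and a kernel minimizing $v$. Inequality (5) for $(\mu,\pi_{-i})$ gives $r+Qv-v\le\overline\rho\mathbf 1+\mathbf e$. Lemma B.2 applies, and $\nu r\le\overline\rho+\mathcal E(B)$. The robust payoff of $\mu$ is at most $\nu r$.

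Let $\underline\rho=\min(T^{\pi,P}v-v)$. The lower bound is trivial if $\underline\rho\le0$. Otherwise (4) gives $r+Qv-v\ge\underline\rho\mathbf 1-\mathbf e$ for every admissible kernel. Lemma B.2 applies, and $\nu r\ge\underline\rho-\mathcal E(B)$. Take the infimum over kernels. □

### B.3 Proof of Proposition 3.4

Assume $H_i(\theta)<\infty$, and let $\rho\mathbf 1+h=T^{\star,\theta,P^0}h$. Put $\lambda=1-\gamma$, so that $0\le v\le1/\lambda$. Fix a state $s$. For a chain $Q$, let $\nu=\lambda\delta_s(I-\gamma Q)^{-1}$. Then

$$\nu(v-\gamma Qv)=\lambda v(s),\qquad\nu-\nu Q=\lambda(\delta_s-\nu Q).$$

In particular, $B\cdot\mathrm{TV}(\nu Q,\nu)\le\lambda B\le1$ and $|(\nu-\nu Q)h|\le\lambda\,\mathrm{sp}(h)$.

First take a response attaining the maximum in $T_\gamma^{\star,\theta,P}v$, and a kernel minimizing $h$. By (4), $v\le r+\gamma Qv+\mathbf e$, so $v-Qv\le\mathbf 1+\mathbf e$. Also $r+Qh\le\rho\mathbf 1+h$. Lemma B.2 yields

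$$\lambda v(s)\le\nu r+\mathcal E(B)\le\rho+\lambda\,\mathrm{sp}(h)+\mathcal E(B).$$

Next take a response attaining the maximum in $T^{\star,\theta,P^0}h$, and a kernel minimizing $v$. By (5), $v\ge r+\gamma Qv-\mathbf e$, so $Qv-v\le\lambda Qv+\mathbf e\le\mathbf 1+\mathbf e$. Also $r+Qh\ge\rho\mathbf 1+h$. Therefore

$$\lambda v(s)\ge\nu r-\mathcal E(B)\ge\rho-\lambda\,\mathrm{sp}(h)-\mathcal E(B).$$

Both bounds hold for every $s$, so $B\le2\,\mathrm{sp}(h)+2\mathcal E(B)/\lambda$. Take the infimum over $h$. □

## C State-Linear Upper Bound

### C.1 Proof of Theorem 5.1

In this subsection, $i$ indexes levels. Draw one coin $G$ in advance for each test index.

We analyze an *ideal* calibrator with one extra level $w_J=p$. It also checks link $J-1$, and it performs repairs for all $i\le J-1$. Level $J$ never changes. Say that level $i$ is *exposed* at a test if the test fails and either $j$ or $j+G$ lies in $\{i-1,i\}$. With the same samples, coins and analyst, the real and ideal runs coincide until level $J$ is exposed.

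At a failed test with lowest broken link $j$, no level below $j$ is exposed. For $i\ge j$,

$$\mathbb P(j+G=i)=2^{j-i-1},\qquad\mathbb P(i\text{ is exposed})\le2^{j-i+1}.\tag{6}$$

Define $\ell(a,z)=a\log(a/z)-a+z$ and $D(w)=\sum_s\ell(p(s),w(s))$. The inequality $\log t\le t-1$, applied at $t=\sqrt{z/a}$, gives $\ell(a,z)\ge(\sqrt a-\sqrt z)^2$. For the current test, write $\ell_i=\ell(p(E),z_i)$.

**Step 1: the effect of a repair.** Let $a=w_i(E)$. Rescaling changes $D(w_i)$ by

$$a\Big(\frac{z_{i+1}}{z_i}-1\Big)-p(E)\log\frac{z_{i+1}}{z_i}=\ell_{i+1}-\ell_i+\Big(1-\frac a{z_i}\Big)(z_i-z_{i+1}).$$

If $a<1$, then $a<z_i\le a+1/m$, and the last term is at most $1/m$. If $a\ge1$, then $z_i=1\ge z_{i+1}$, and that term is nonpositive. Renormalizing a vector of mass $W$ changes $D$ by $\log W+1-W\le0$. Hence a repair changes $D(w_i)$ by at most

$$\ell_{i+1}-\ell_i+1/m.\tag{7}$$

For $1\le i<J$, write $w_i=w_i^{\rm init}e^{f_i}$. Weights increase only when $z_i<z_{i+1}$. In that case $a<z_i$, so the new mass of $E$ is at most one. Since $w_i^{\rm init}\ge1/(mS)$, we always have $f_i\le\log(mS)\le J$.

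**Step 2: a block is hard to improve with few exposures.** Put $c=1/(2J)$. For every real $t\le J$,

$$\exp\big(-c(e^t-1)\big)\le1-ct.\tag{8}$$

For $0\le t\le J$, this follows from $-\log(1-ct)\le ct+c^2t^2\le c(e^t-1)$. For $t<0$, put $u=1-e^t$ and use $e^{cu}\le1+c(u+u^2/2)\le1-ct$.

Fix $1\le i<J$. For a deterministic vector $f\le J$, let

$$\Gamma_i(f):=D(w_i^{\rm init})-D(w_i^{\rm init}e^f)\le pf-\widehat p_i(e^f-1)+1/m .$$

Independence of the samples and (8) give

$$\mathbb E\,e^{cm\Gamma_i(f)}\le e^c\big[e^{c\,pf}(1-c\,pf)\big]^m\le e^c.\tag{9}$$

Condition on the other blocks, the coins and the analyst's randomness. The *record* of level $i$ lists the indices of the tests at which it is exposed, together with the readings $z_i$ at those tests. We claim that the record determines $f_i$.

To see this, reconstruct the run one test at a time, keeping track of $f_i$ and all other levels. At a listed test, every reading is available. At an unlisted test, the lowest broken link, if there is one, is not $i-1$ or $i$. It can therefore be found from the other links, and if none of those is broken, the test passes. Any repair at an unlisted test occurs outside levels $i-1$ and $i$, so it does not use $z_i$. This proves the claim.

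Let $k_i$ be the length of the record. Put $\kappa=8J^2/m$ and $Y_i=\Gamma_i(f_i)-\kappa k_i$. The empty record gives $Y_i=0$. There are at most $(2^Jm)^k\le4^{Jk}$ realizable records of length $k$, and each determines a vector $f\le J$. Use $t\le e^t$, sum (9) over the nonempty records, and note that $cm\kappa=4J$. At the end of the run,

$$\mathbb EY_i\le\frac{e^c}{cm}\sum_{k\ge1}(4e^{-4})^{Jk}\le8J(4e^{-4})^J .$$

Since $J\ge2$, it follows that

$$\sum_{i=1}^{J-1}(i+1)2^i\,\mathbb EY_i\le8J^2(8e^{-4})^J\le1.\tag{10}$$

**Step 3: a potential with negative drift.** Define

$$\Phi=D(w_0)-\sum_{i=1}^{J-1}(i+1)2^iY_i .$$

Initially $\Phi\le\log S\le J$. By (10) and $D\ge0$, its final expectation is at least $-1$. Passed tests leave it unchanged.

Condition on all samples, the analyst's randomness and the earlier coins. At a failed test with lowest broken link $j$, (6) and (7) bound the expected change of $\Phi$ by

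$$2^{j-1}\sum_{i=j}^{J-1}(i+1)\big(\ell_{i+1}-\ell_i+1/m+4\kappa\big).$$

Summation by parts gives

$$\sum_{i=j}^{J-1}(i+1)(\ell_{i+1}-\ell_i)=-j\ell_j-\sum_{i=j}^{J}\ell_i+(J+1)\ell_J .$$

Link $j$ is broken, so $\ell_j+\ell_{j+1}\ge\tau^2/2=72J^4/m$. Since $p(E)\le z_J\le p(E)+1/m$, we have $\ell_J\le1/m\le\kappa$. Both $J+1$ and $\sum_{i<J}(i+1)$ are at most $3J^2/4$. The expected change is therefore at most

$$2^{j-1}\Big(-\frac{72J^4}{m}+\frac92J^2\kappa\Big)=-2^j\,\frac{18J^4}{m}.$$

The number of tests and the increments are bounded. Summing over tests gives

$$\mathbb E\sum_{\text{failed tests}}2^j\le\frac{(J+1)m}{18J^4}\le\frac m4.\tag{11}$$

**Step 4: return to the real calibrator.** By (6) and (11), level $J$ is ever exposed with probability at most $m2^{-J-1}$. Outside this event the two runs coincide. At each passed test, all $J$ ideal links are then unbroken, so $|\sqrt{z_0}-\sqrt{z_J}|\le J\tau$. Rounding increases each of $\sqrt{w_0(E)}$ and $\sqrt{p(E)}$ by an amount in $[0,m^{-1/2}]$. The error is thus at most $J\tau+m^{-1/2}\le13J^3/\sqrt m$.

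Finally, the expected number of real failures is at most $m/4+2^J\cdot m2^{-J-1}\le m$. □

### C.2 Proofs of Theorem 5.2 and Corollary 5.3

The theorem is trivial if $\beta\ge1$, so assume $\beta<1$. Then $N\ge J$, $m\ge N/(2J)$ and $13J^3/\sqrt m\le\alpha\le1$. Also $\log(e/\alpha)\le J$, so $\beta=3\alpha\sqrt J$ is a valid choice in (1).

**Step 1: termination and calibration.** Each round makes at most $4nS$ tests per row. Hence no calibrator receives more than $2^J$ tests. For a given row, the rest of the algorithm acts as an analyst in Theorem 5.1. Its independent randomness consists of the other rows' samples and coins and the oracle's randomness.

Each round either records a candidate or contains a failed test. The expected number of rounds is at most $\lceil\log_2N\rceil+Mm\le2MN$. The round limit is at least $4MN/\delta$, so the algorithm aborts with probability at most $\delta/2$. Some passed test is inaccurate with probability at most $Mm2^{-J}\le\delta/2$.

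Exclude both events. Passed tests do not change the model. Thus, at every recorded candidate, $P$ is $\alpha$-calibrated for all $u_i$ and $v_i$.

**Step 2: every certificate is valid.** Since $v_i\le u_i$, both vectors have span at most $B$. A backup lies between the minimum and the maximum of its argument. The discounted fixed-point equations therefore give

$$T_i^{\star,\pi_{-i},P}u_i-u_i\le\lambda(\max u_i)\mathbf 1,\qquad T_i^{\pi,P}v_i-v_i\ge\lambda(\min v_i)\mathbf 1 .$$

Theorem 3.3 yields $\mathrm{Gap}_{\rm av}(\pi)\le U$.

**Step 3: one certificate is small.** Assume $H<\infty$. Put $X=\beta\sqrt H+\omega H$ and $\lambda_*=32X/H$. Note that $\lambda_*\ge\beta^2\ge1/N$. If $\lambda_*>1/2$, then $\widehat U\le1\le64X$.

Otherwise the grid contains some $\lambda\in[\lambda_*,2\lambda_*]$. For its candidate, Proposition 3.4 gives

$$\mathrm{sp}(u_i)\le2H+\tfrac14\sqrt{H\,\mathrm{sp}(u_i)}+\tfrac14\mathrm{sp}(u_i)\le\tfrac{17}8H+\tfrac38\mathrm{sp}(u_i).$$

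Thus $\mathrm{sp}(u_i)\le4H$, and $B\le4H+\zeta\le5H$. The certificate is at most $5\lambda H+2\mathcal E(5H)\le360X$.

In both cases, (2) gives $\widehat U\le1080\,\beta\sqrt{H+\sigma H^2}$. This proves the theorem.

For the corollary, the failure probabilities sum to less than $\delta$. Outside the failure events, every certificate is valid. The procedure stops no later than the first $N\ge C^2J^8\Lambda$. The earlier budgets form a geometric series. □

## D Lower Bound under the Equilibrium Span

### D.1 The hard family

**Parameters.** Put

$$D=\lfloor d/10\rfloor,\qquad\ell=\lfloor\log_2(S/4)\rfloor,\qquad K=2^\ell A,\qquad b=\frac1H+\frac\sigma4\le\frac38 .$$

Let $k$ be the least even integer with $2^k\ge8D$. Let $\bar a\approx0.637$ be the mean of $|\sin|$ over a period, and set

$$\chi=\frac{\bar a}{k^2-1},\qquad\eta=\frac{(32\ell+800)\varepsilon}{\chi},\qquad\vartheta=\eta\Big(\bar a+\frac{3\chi}4\Big).$$

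Then $1/\chi=O(L^2)$ and $\eta=O(L^3\varepsilon)$. For suitable $c$ and $C$, the hypotheses of Theorem 6.1 imply

$$S\ge30,\qquad\varepsilon\le10^{-3},\qquad\vartheta\le\eta\le1,\qquad D\ge8\chi^{-2}\log(32K).$$

**States and transitions.** We list rewards after subtracting $1/2$, which does not affect gaps or biases. Unspecified rewards and radii are zero. Unspecified actions have no effect, and player 1's surplus actions duplicate listed ones.

1. *Tree.* There is a complete binary tree of depth $\ell$ with root $o$. At internal nodes, player 1 chooses the child.
2. *Arms.* An arm $x$ is a leaf together with an action of player 1, so there are $K$ arms. Arm $x$ has unknown parameters $\xi_{xj}\in[-1,1]$, $j\in[D]$, and nominal row
$$p_x(j^\pm)=\frac{b\pm\eta\xi_{xj}/H}{D},\qquad p_x(o)=1-2b .$$
At every arm, players 2 and 3 have radius $\sigma/4$ and reward $\sigma/8-(1+\vartheta)/4$.
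3. *Branches $j^+,j^-$.* Player 1 plays *high* or *low*, and player 2 plays *pass* or *audit*. Under pass, high leads to $y$ and low leads to $o$. Under audit, high moves $j^+$ to $j^-$ and moves $j^-$ to $y_j$. Under audit, low leaves the state unchanged and gives player 3 reward $-1/2$.
4. *Holding states $y,y_j$.* Players 2 and 3 receive $1/4$. With probability $1/H$, state $y$ exits to $o$ and state $y_j$ exits to $j^+$. Otherwise the state is unchanged.
5. *Auxiliary states.* State $w$ gives players 2 and 3 reward $-1/2$ and leads to $o$. State $z$ is absorbing.
6. *Gates $G_0,\dots,G_D$.* Player 3 owns $G_0$, and player 2 owns the others. Player 1 plays *stay* or *quit*, and the owner plays $\mathsf L$ or $\mathsf R$.
   - Staying leaves the state unchanged. Under $\mathsf L$ it pays $1/2$ to the owner and $-1/2$ to player 1. Under $\mathsf R$ the signs are reversed.
   - Quitting $G_0$ leads to $o$ under $\mathsf L$ and to $z$ under $\mathsf R$.
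   - Quitting $G_j$, $j\ge1$, leads to $z$ under $\mathsf L$ and to $j^+$ under $\mathsf R$.

This uses $2^{\ell+1}+4D+3\le S$ states. Pad with copies of $z$. All listed rewards lie in $[-1/2,1/2]$, and $d_{\max}\le2D+1\le d$. Only the arm rows depend on $\xi$.

Let $a_x=D^{-1}\sum_j|\xi_{xj}|$. Call $\xi$ *typical for arm $x^*$* if

$$|a_{x^*}-(\bar a+\chi)|\le\chi/4,\qquad|a_x-(\bar a-\chi)|\le\chi/4\quad(x\ne x^*).$$

### D.2 Equilibria of the hard family

**Lemma D.1.** *If $\xi$ is typical for $x^*$, then $H_{\rm E}\le H$.*

*Proof.* With $\mathrm{sgn}(0)=1$, define

$$s_x=\frac1D\sum_j\xi_{xj}\,\mathrm{sgn}(\xi_{x^*j}),\qquad c_x=\frac{\eta s_x-\vartheta}4\in[-1/2,1/4].$$

Typicality gives $c_{x^*}\ge0>c_x$ for $x\ne x^*$.

Player 1 routes the root to the leaf of $x^*$. There it mixes $x^*$ with another arm so that the mean of $c_x$ is zero. Its other choices in the tree are arbitrary. It plays high at $j^+$ and low at $j^-$ if $\xi_{x^*j}\ge0$, and the reverse otherwise. It quits every gate. Player 2 always passes, and both owners play $\mathsf L$.

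Take all gains to be zero, and take $h_1=0$. Player 1's equations hold because its rewards vanish under this profile, while staying at a gate pays $-1/2$.

For players 2 and 3, use the following common bias values. At a tree node, $h$ is the mean of $c_x$ over the arm that player 1 selects from that node. In particular, $h(o)=0$. Set $h=H/4$ at $y$ and at high branches. Set $h=0$ at low branches and at $G_0$. Set $h(y_j)=H/4+h(j^+)$ and $h(w)=-1/2$. At $z$, its copies and $G_1,\dots,G_D$, set $h_2=H/4$ and $h_3=0$.

The minimum of each bias is at $w$. At arm $x$, the high branches have mass $b+\eta s_x/H\ge\sigma/4$, and nature moves $\sigma/4$ of this mass to $w$. Reward plus backup is therefore

$$\frac\sigma8-\frac{1+\vartheta}4+\frac{1+\eta s_x}{H}\cdot\frac H4-\frac\sigma8=c_x .$$

This verifies the policy equations at the leaves. The other policy equations follow by substitution.

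It remains to check deviations. Auditing a low branch has value $0$. Auditing a high branch has value $0$ at $j^+$ and $H/4$ at $j^-$. Playing $\mathsf R$ has value $h(j^+)\le h_2(G_j)$ at $G_j$, and value $h_3(z)=h_3(G_0)$ at $G_0$. Thus the profile is a Bellman equilibrium. Its span is at most $H/2+1/2\le H$. □

**Lemma D.2.** *Let $\xi$ be typical for $x^*$, and let $\pi$ be an $\varepsilon$-equilibrium. Let $\mu$ be the law of the arm that player 1 selects on one descent from $o$. Then $\mu(x^*)>1/2$.*

*Proof.* **Step 1: behavior at the gates.** Fix a gate, and let $t$ be the owner's probability of $\mathsf L$. Player 1 has zero radii, and no nominal transition enters a gate from another state. Quitting with positive probability therefore gives player 1 payoff zero.

Suppose player 1 never quits. It could gain $t-1/2$ by quitting, and the owner could gain $1-t$ by playing $\mathsf L$. These sum to $1/2>2\varepsilon$, a contradiction. Hence player 1 quits with positive probability. Staying forever would pay it $1/2-t$, so $t\ge1/2-\varepsilon\ge1/3$.

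At $G_0$, player 3 has payoff $t\,\underline g_3^\pi(o)$ and can secure zero with $\mathsf R$. Therefore

$$\underline g_3^\pi(o)\ge-3\varepsilon.\tag{12}$$

**Step 2: one branch of each pair is almost always low.** We first show that $\underline g_2^\pi(j^+)\le3\varepsilon$. Suppose this payoff is positive. Let $\pi'$ be the profile in which player 2 switches to $\mathsf R$ at $G_j$.

Fix an admissible kernel, and write $g,g'$ for player 2's gains under $\pi,\pi'$. Let $\psi$ be the probability of reaching $G_j$ from $j^+$. Let $u$ be the contribution to the gain from trajectories that never reach it. Both quantities are the same under the two profiles, and

$$g(j^+)=u+\psi(1-t)g(j^+),\qquad g'(G_j)=g'(j^+)=u+\psi g'(j^+).$$

Since $g(j^+)>0$ and $t>0$, we have $u>0$, and hence $\psi<1$. Thus $g'(G_j)=u/(1-\psi)\ge g(j^+)$, whereas $g(G_j)=(1-t)g(j^+)$. Taking infima over kernels, the deviation gains at least $t\,\underline g_2^\pi(j^+)$ at $G_j$. The bound $3\varepsilon$ follows.

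Let $f_j^\pm$ be the probability of high at $j^\pm$. If both are positive, auditing both branches keeps the chain in $\{j^+,j^-,y_j\}$, where all radii vanish. This deviation has payoff

$$\frac{H/4}{H+1/f_j^++1/f_j^-},$$

which must be at most $4\varepsilon$. Hence $1/f_j^++1/f_j^-\ge H/(32\varepsilon)$. In all cases, $\min\{f_j^+,f_j^-\}\le64\varepsilon/H$. In each pair, call one branch attaining this minimum *minor* and the other *major*.

**Step 3: a supersolution for player 3.** Suppose $\mu(x^*)\le1/2$. At arm $x$, the major branches have total mass between $\sigma/4$ and $b+\eta a_x/H$. Let nature move $\sigma/4$ of this mass to $w$. Let $Q$ and $r$ be the resulting chain and player 3's reward vector. Started at $o$, the chain never reaches a gate or an absorbing state. On the other states we construct $h$ with

$$r+4\varepsilon\mathbf 1+Qh\le h.\tag{13}$$

Put $Y=(1/4+4\varepsilon)H\le H/2$, and set

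$$h(o)=0,\qquad h(w)=4\varepsilon-\tfrac12,\qquad h(y)=Y,$$

$$h(\text{minor})=40\varepsilon,\qquad h(\text{major})=Y+80\varepsilon,\qquad h(y_j)=Y+h(j^+).$$

These values are at most $2H$, and (13) holds with equality at $w$, $y$ and $y_j$. At tree nodes other than the root, define $h$ from the leaves upward by equality in (13). We check the branches and the root.

At a major branch, (low, audit) is a self-loop with reward $-1/2$. Every other action pair has zero reward and leads to a state with $h\le Y+40\varepsilon$. So (13) holds.

At a minor branch, let $f\le64\varepsilon/H$ be the probability of high. Under pass, the left side of (13) is $4\varepsilon+fY\le36\varepsilon$. Under audit, it is at most $44\varepsilon-(1-f)/2+2Hf<0$. So (13) holds for every mixture.

At arm $x$, the left side of (13) is at most

$$\frac\sigma8-\frac{1+\vartheta}4+4\varepsilon+\frac{1+\eta a_x}{H}Y+80\varepsilon+\frac\sigma4\Big(4\varepsilon-\frac12\Big)\le\frac{\eta a_x-\vartheta}4+100\varepsilon .$$

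Typicality and $\mu(x^*)\le1/2$ give $\sum_x\mu(x)a_x\le\bar a+\chi/4$. The left side at the root is therefore at most $(4\ell+100)\varepsilon-\eta\chi/8=0$.

This proves (13). Telescoping gives $\underline g_3^\pi(o)\le-4\varepsilon$, which contradicts (12). □

### D.3 Moment matching and adaptive sampling

In this subsection, $\pi$ denotes the circle constant. Let $F_\pm$ be the law of $\sin\varphi$, where $\varphi$ has density $(1\mp\cos k\varphi)/(2\pi)$ on $[0,2\pi]$. For $t<k$, the function $\sin^t\varphi$ is orthogonal to $\cos k\varphi$. Hence $F_+$ and $F_-$ have equal moments of all orders below $k$. The Fourier series

$$|\sin\varphi|=\bar a-2\bar a\sum_{t\ge1}\frac{\cos2t\varphi}{4t^2-1}$$

shows that their mean absolute values are $\bar a\pm\chi$.

**Lemma D.3.** *Draw an arm's parameters independently from $F_+$, or independently from $F_-$, and then observe $N_0=\lfloor DbH^2/(8\eta^2)\rfloor$ transitions. The two laws of the observations are within $1/8$ in total variation.*

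*Proof.* Each observation falls in pair $j$ with probability $2b/D$, whatever the parameters. Condition on the sequence of pair labels, and let $N_j$ count the observations in pair $j$. Given $\xi_{xj}$, their signs are independent with mean $\eta'\xi_{xj}$, where $\eta'=\eta/(bH)$.

Relative to uniform signs, the mixture density at a sign vector $\mathsf s$ is

$$\sum_{I\subseteq[N_j]}(\eta')^{|I|}\,\mathbb E\big[\xi_{xj}^{|I|}\big]\prod_{l\in I}\mathsf s_l .$$

The sign products are orthonormal. The moments agree below order $k$ and differ by at most two at higher orders. By Cauchy–Schwarz, the conditional TV distance for pair $j$ is at most

$$\Big(\sum_{t\ge k}\binom{N_j}{t}(\eta')^{2t}\Big)^{1/2}.$$

We have $\mathbb E\binom{N_j}t\le(2bN_0/D)^t/t!$ and $2bN_0(\eta')^2/D\le1/4$. By Jensen's inequality, the expected distance is at most $(\sum_{t\ge k}4^{-t}/t!)^{1/2}\le2^{-k}$. The pairs are conditionally independent, so the total distance is at most $D2^{-k}\le1/8$. □

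*Proof of Theorem 6.1.* Under $\mathbb P_x$, draw the parameters of arm $x$ from $F_+$ and all others from $F_-$, independently. Under $\mathbb P_0$, draw all parameters from $F_-$. By Hoeffding's inequality, $\xi$ is typical for $x$ under $\mathbb P_x$ with probability at least $1-2Ke^{-D\chi^2/8}\ge15/16$.

Let $\overline T<\infty$ be the learner's worst-case expected sample count on the class. Stop the learner if it would exceed $16\overline T$ queries. Let $\widehat x$ be the arm to which its output gives probability greater than $1/2$, and declare failure if there is no such output. Lemmas D.1 and D.2 and Markov's inequality give

$$\mathbb P_x(\widehat x=x)\ge\frac{15}{16}\Big(\frac34-\frac1{16}\Big)>\frac58 .$$

Represent the samples by one independent stream per arm, shared by the four rows that use that arm. By Lemma D.3, we can couple $\mathbb P_x$ and $\mathbb P_0$ so that the first $N_0$ entries of stream $x$ agree with probability at least $7/8$. All other streams and the learner's randomness are identical in this coupling. If $T_x$ counts the queries to arm $x$, then

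$$\mathbb P_x(\widehat x=x)\le\mathbb P_0(\widehat x=x)+\mathbb P_0(T_x>N_0)+\tfrac18 .$$

Average over $x$, using $\sum_xT_x\le16\overline T$ and $K\ge4$:

$$\frac58\le\frac14+\frac{16\overline T}{K(N_0+1)}+\frac18 .$$

Hence $\overline T\ge K(N_0+1)/64\ge KDbH^2/(512\eta^2)$. Finally, $K\ge SA_\times/32$, $D\ge d/20$, $bH^2\ge(H+\sigma H^2)/4$ and $\eta=O(L^3\varepsilon)$. Substituting these bounds proves the theorem. □
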